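# The approximation threshold of data distribution tailoring

Claude

*Autonomous unpublished manuscript*

**Abstract** In data distribution tailoring (DT), a collector pays for random tuples from $n$ sources until every group meets a count requirement. When the group distributions are known, the optimal policy is given by a dynamic program of exponential size. We determine how much more the data must cost if planning is limited to polynomial time. Suppose that every requirement is at least $q$ and that no source contains more than $e^{\lambda q}$ groups. As $q$ grows, the best approximation ratio tends to an explicit constant $\rho(\lambda)>1$. A policy that samples each group according to its lag behind a schedule attains this ratio, and it is NP-hard to beat. For unrestricted instances, the threshold is $(1\pm o(1))\ln\ln\ln n$, including the leading constant. Both lower bounds hold when all sources have the same cost.

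## 1 Introduction

A data set with enough tuples from every group of interest often has to be assembled from several paid sources. Nargesian et al. [1] formalized this task as the DT problem, and Chang et al. [2] revisited it. For known distributions, these papers give an exact dynamic program whose size is exponential in the number of groups. They also give two fast heuristics, CoupColl and RatioColl. Each heuristic picks one group and queries the source that is cheapest for that group, which can be far from optimal.

**Example 1** An analyst needs $q\ge\ln d$ records from each of $d$ counties. Every county sells its own records at price 1. A broker sells a record from a uniformly random county at price $2/d$. For any single county the broker is twice as expensive, so both heuristics ignore the broker and pay $dq$. Using only the broker costs $O(q)$ in expectation.

How much of this loss is forced by giving up the dynamic program? The best published guarantee that we know to apply is logarithmic, and comes from stochastic submodular cover [3]. The matching lower bound for that problem comes from set cover. It does not apply here, because a query returns only one tuple. Indeed, if sources delivered their expected yields, DT would be a linear program. Our lower bounds come from a different difficulty: the planner must keep serving the groups that happen to fall behind.

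**Summary of Results** We find the threshold in two regimes (Table 1). Here $d$ is the largest number of required groups in one source.

- We propose LagColl, whose ratio tends to a constant $\rho(\lambda)$ when all requirements are at least $q\to\infty$ and $d\le e^{\lambda q}$. (§ 3.1–3.2)
- We prove that no smaller constant is achievable, for every $\lambda>0$. (§ 4)
- With the same reduction, we prove hardness factors $(1-\varepsilon)\ln\ln d$ and $(1-\varepsilon)\ln\ln\ln n$ for unit requirements. A refinement of a scheduling algorithm of Crutchfield et al. [4] shows that both leading constants are exact. (§ 3.3–3.4, § 4.5)

**Table 1** Comparison of guarantees ($Q$ is the total requirement)

| Instances | Algorithm | Ratio | Hardness proved here |
|---|---|---|---|
| All | CoupColl, RatioColl [1, 2] | $\Theta(d)$ | |
| All | Greedy [3] | $1+\ln Q$ | |
| $d\le e^{\lambda q}$, $q$ large | LagColl | $\rho(\lambda)+\varepsilon$ | $\rho(\lambda)-\varepsilon$ |
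| All | HarmonicColl | $\ln\ln d+O(1)$ | $(1-\varepsilon)\ln\ln d$ |
| All | HarmonicColl | $\ln\ln\ln n+O(1)$ | $(1-\varepsilon)\ln\ln\ln n$ |

## 2 Problem definition

### 2.1 Sources, groups and policies

We use the known-distribution model of [2], with negligible duplicates.

**Definition 1** (DT) There are $n$ sources and $m$ groups. A query to source $D_i$ costs $C_i>0$ and independently returns a tuple of group $G_j$ with probability $P_{i,j}$. Any remaining probability belongs to a filler group with no requirement. Each $G_j$ occurs in some source and has a requirement $Q_j\ge1$. A *policy* queries sources adaptively until all requirements are met. The least expected cost of a policy is $F$.

Write $\mathcal Q=(Q_j)$, $Q=\sum_jQ_j$, $w_j=\min_iC_i/P_{i,j}$ and $d=\max_i|\{j:P_{i,j}>0\}|$.

A policy is *efficient* if it chooses each query in randomized time polynomial in $Q$ and the input size. Our policies evaluate real functions, and we ignore the negligible effect of computing them to polynomially many bits. A factor $\alpha$ is *hard* if approximating $F$ within $\alpha$ is NP-hard and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no efficient policy always has expected cost at most $\alpha F$.

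### 2.2 Cost model in continuous time

*Running* $D_i$ for time $x_i$ costs $C_ix_i$ and produces tuples at the points of a rate-one Poisson process. A query is simulated by running a source until its next tuple. A run of length $x_i$ is simulated by $\mathrm{Poi}(x_i)$ queries. Both simulations preserve expected cost.

The *exposure* of $G_j$ is $X_j=\sum_ix_iP_{i,j}$, where $x$ records the running times so far. By the standard time change, the number of tuples of $G_j$ is $\Pi_j(X_j)$ for independent rate-one Poisson processes $\Pi_j$. Let $T_j$ be the $Q_j$-th point of $\Pi_j$. Then $G_j$ is satisfied exactly when $X_j\ge T_j$.

For $v\ge0$, define
$$\|v\|=\min\Big\{\sum_iC_ix_i: x\ge0,\ \sum_ix_iP_{i,j}\ge v_j\ \ \forall j\Big\},\qquad B=\mathbb E\|T\|.$$
The function $\|\cdot\|$ is monotone, homogeneous and convex. Call $y\ge0$ *dual feasible* if $\sum_jP_{i,j}y_j\le C_i$ for all $i$. In that case $\|v\|\ge\sum_jy_jv_j$.

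Our algorithms use two operations.

- **Request**$(v)$ runs an optimal $x$ for $\|v\|$ and keeps each tuple of $G_j$ with probability $v_j/\sum_ix_iP_{i,j}$. It costs $\|v\|$ and yields independent $\mathrm{Poi}(v_j)$ counts, so it acts as exposure exactly $v$.
- **Finish** obtains each missing tuple from the source that is cheapest for its group. As in [2, Eq. 4], a shortfall $v$ costs at most $\sum_jw_jv_j$ in expectation.

**Lemma 1** $F\ge B\ge\|\mathcal Q\|\ge\frac1d\sum_jw_jQ_j$.

*Proof* A completed run has $X\ge T$, so it costs at least $\|T\|$. The second inequality is Jensen's. The third holds because $y_j=w_j/d$ is dual feasible. □

### 2.3 The threshold function

Let $I(t)=t-1-\ln t$ for $t\ge1$, and let $r:[0,\infty)\to[1,\infty)$ be its inverse. For $z>1$, let $\theta(z)$ be the positive root of
$$\theta=z(1-e^{-\theta}).\tag{1}$$
The function $\theta$ is increasing and satisfies $z-1\le\theta(z)\le\min\{z,2(z-1)\}$. Define
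$$\Psi_\kappa(\lambda)=\int_0^\lambda\frac{\kappa\,ds}{\theta(\kappa r(s))},\qquad \rho(\lambda)=\inf_{\kappa>1}\big[\kappa+\Psi_\kappa(\lambda)\big].\tag{2}$$

The integrand lies between $1/r$ and $1/(r-1)$. Substituting $ds=(1-1/r)\,dr$ shows that $\Psi_\kappa$ is unbounded and that
$$1<\ln r(\lambda)+\frac1{r(\lambda)}\le\rho(\lambda)\le\ln r(\lambda)+1.$$
Thus $\rho(\lambda)\to1$ as $\lambda\to0$, and $\rho(\lambda)=\ln\lambda+O(1)$ as $\lambda\to\infty$.

## 3 Approximation algorithms

### 3.1 LagColl algorithm

LagColl compares each group with a schedule that completes it at time $\kappa$. The *lag* $\ell_j$ is the elapsed time minus $\kappa$ times the fraction of $Q_j$ collected. A larger lag earns a higher sampling rate, and a linear program supplies all the rates together.

Let $S$ be the inverse of $\Psi_\kappa$, extended by zero to negative arguments. For $\ell>0$ we have $S'(\ell)=\theta(\kappa r(S(\ell)))/\kappa$. Hence $S$ is nondecreasing and convex.

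> **Algorithm 1** LagColl
>
> **Require:** An instance with all $Q_j\ge q$; parameters $\lambda,\gamma>0$ and $\kappa>1$.
>
> 1. Set $\eta=q^{-1/2}$, $K=\lceil(\kappa+\Psi_\kappa(\lambda+\gamma))/\eta\rceil$ and all $\ell_j=0$.
> 2. Repeat $K$ times:
>    - Set $R_j=r(S(\ell_j+\eta))$ for all $j$.
>    - Request$\big((\eta Q_jR_j)_j\big)$, obtaining $N_j$ tuples of $G_j$.
>    - Update $\ell_j\leftarrow\ell_j+\eta-\kappa N_j/Q_j$.
> 3. Finish.

### 3.2 Analysis of LagColl

**Theorem 1** *Fix $\lambda,\varepsilon>0$. There are $\kappa,\gamma$ such that, for all large $q$, LagColl has expected cost at most $(\rho(\lambda)+\varepsilon)F$ whenever all $Q_j\ge q$ and $d\le e^{\lambda q}$.*

We first show that large lags are rare. It will follow that the rates $Q_jR_j$ are almost dominated by the $T_j$, so that a unit of time costs about $B$.

**Lemma 2** *After $k$ rounds the lags are independent, and $\mathbb E\,e^{Q_jS(\ell_j)}\le2^k$.*

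*Proof* Given the past, the $N_j$ are independent, and the law of $N_j$ depends only on $\ell_j$. This gives independence.

Consider a round that changes $\ell_j$ from $\ell$ to $\ell'\le\ell+\eta$. The slope of $S$ on $(-\infty,\ell+\eta]$ is at most $\sigma=\theta(\kappa R_j)/\kappa$. Hence $S(\ell')\le S(\ell)+\sigma(\ell'-\ell)^+$, and
$$e^{Q_jS(\ell')}\le e^{Q_jS(\ell)}\big(1+e^{Q_j\sigma(\ell'-\ell)}\big).$$
By (1), conditionally on the past,
$$\mathbb E\,e^{Q_j\sigma(\ell'-\ell)}=\exp\big(\eta Q_j[\sigma-R_j(1-e^{-\kappa\sigma})]\big)=1.$$
So the expectation at most doubles in each round. □

*Proof of Theorem 1* Implicit constants depend only on $\lambda,\kappa,\gamma$. At the start of any round, $\ell_j+\eta\le K\eta=O(1)$. Therefore $R_j$ is at most a constant $R_{\max}$, and $S(\ell_j+\eta)\le S(\ell_j)+O(\eta)$. Also $K=O(\eta Q_j)$.

Let $1\le t\le R_{\max}$. Convexity gives $I(t+\gamma)\ge I(t)+I(1+\gamma)$. By Lemma 2 and Markov's inequality,
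$$\Pr[R_j>t+\gamma]\le\exp\big(-Q_j[I(t)+I(1+\gamma)-O(\eta)]\big).$$
By Stirling's bound,
$$\Pr[T_j>Q_jt]\ge\Pr[\mathrm{Poi}(Q_jt)=Q_j-1]\ge\frac{e^{-Q_jI(t)}}{et\sqrt{Q_j}}.$$
For large $q$, the first probability is the smaller, uniformly in $t$ and $Q_j\ge q$. Thus $Q_jR_j$ is stochastically dominated by $(1+\gamma)T_j'$, where $T'_j=\max\{T_j,Q_j\}$. By independence and monotonicity, a round has expected cost at most $\eta(1+\gamma)\mathbb E\|T'\|$.

For large $q$ we have $\Pr[T_j\le Q_j]\ge1/3$. Since $\mathbb E|T_j-Q_j|\le\sqrt{Q_j}$, it follows that $\mathbb E[T\mid T']\ge(1-3\eta)T'$ coordinatewise. Jensen's inequality gives $(1-3\eta)\mathbb E\|T'\|\le B$. All rounds together therefore cost at most
$$(1+\gamma+o(1))\big(\kappa+\Psi_\kappa(\lambda+\gamma)\big)B.$$

A group that is unsatisfied after the last round has $\ell_j>K\eta-\kappa\ge\Psi_\kappa(\lambda+\gamma)$. By Lemma 2, this has probability at most $2^Ke^{-q(\lambda+\gamma)}$. By Lemma 1, Finish costs at most $2^Ke^{-q(\lambda+\gamma)}dB=o(B)$. It remains to choose $\kappa$ nearly optimal in (2) and $\gamma$ small. □

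### 3.3 HarmonicColl algorithm

For arbitrary requirements, we follow Crutchfield et al. [4] and repeatedly solve a linear program on the unsatisfied groups. We add an initial purchase that reduces the number of rounds.

Let $h_j(a)=\mathbb E(T_j-a)^+$. By memorylessness, this equals the expected shortfall $\mathbb E(Q_j-\Pi_j(a))^+$. With $L=\min\{d,3\ln(2n)\}$ and $a_j(x)=\sum_ix_iP_{i,j}$, define the convex function
$$\Phi(x)=\sum_iC_ix_i+\frac1L\sum_jw_jh_j(a_j(x)),\qquad x\ge0.$$

> **Algorithm 2** HarmonicColl
>
> **Require:** An instance of DT.
>
> 1. By the ellipsoid method, find $x$ with $\Phi(x)\le\min\Phi+\|\mathcal Q\|$.
> 2. Set $b=a(x)+\mathcal Q$ and Request$(b)$.
> 3. For $k=1,\dots,K=\lceil\ln L\rceil$, request $b_j$ for each unsatisfied group and $0$ for the others.
> 4. Finish.

### 3.4 Analysis of HarmonicColl

**Theorem 2** *HarmonicColl has expected cost at most $\big(\ln\ln(3+\min\{d,\ln n\})+O(1)\big)F$.*

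**Lemma 3** $\min\Phi\le6B$.

*Proof* If $L=d$, then $\Phi(0)\le B$ by Lemma 1. Otherwise let $x$ be a minimizer and put $Y_j=(w_j/L)\mathbf 1[T_j>a_j(x)]$. The optimality conditions say that $\sum_jP_{i,j}\mathbb EY_j\le C_i$, with equality when $x_i>0$. Consequently $\sum_j\mathbb E[Y_jT_j]=\Phi(x)$.

Let $\mathcal E_j$ be the event that $\sum_{j'\ne j}P_{i,j'}Y_{j'}/C_i\le2$ for every $i$. Each of these sums has independent terms in $[0,1/L]$ and mean at most 1. The Chernoff bound gives $\Pr[\mathcal E_j]\ge1-n(e/4)^L\ge1/2$.

The event $\mathcal E_j$ is independent of $T_j$, and on it $Y/3$ is dual feasible. Thus $\|T\|\ge\frac13\sum_j\mathbf 1[\mathcal E_j]Y_jT_j$. Taking expectations gives $B\ge\Phi(x)/6$. □

*Proof of Theorem 2* For $t\ge Q_j$, the density of $T_j$ at $t$ is the largest of the $Q_j$ terms in $\Pr[T_j>t]=\sum_{k<Q_j}e^{-t}t^k/k!$. The hazard rate is therefore at least $1/Q_j$, and so $h_j(t+Q_j)\le h_j(t)/e$.

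Hence the expected shortfall before Finish is $h_j((K+1)b_j)\le h_j(a_j(x))/L$. Steps 2 and 4 together cost at most $\Phi(x)+\|\mathcal Q\|\le8B$.

A group that is unsatisfied at the start of round $k$ has $T_j>kb_j$, so that round costs at most $\|T\|/k$. The total expected cost is at most $(8+\sum_{k\le K}1/k)B$. □

## 4 Hardness of approximation

We now show that both algorithms are asymptotically optimal.

**Theorem 3** *Fix $\lambda,\varepsilon>0$. For every sufficiently large $q$, the factor $\rho(\lambda)-\varepsilon$ is hard on instances with all $C_i=1$, all $Q_j=q$ and $d\le e^{\lambda q}$.*

**Theorem 4** *Fix $\varepsilon>0$, and consider instances with all $C_i=Q_j=1$. The factor $(1-\varepsilon)\ln\ln\ln n$ is hard. For every sufficiently large constant bound $d$, the factor $(1-\varepsilon)\ln\ln d$ is hard.*

One reduction proves both theorems. Groups are arranged in blocks, and a block is served through a sequence of levels, each aimed at the survivors of the previous level. A satisfying labeling delivers the levels to every block in the right order (Lemma 4). Without one, some blocks receive little more than an even mixture of all levels at all times. Their unlucky groups then delay completion (Lemmas 5 and 6).

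### 4.1 Label cover

A label cover instance is a bipartite multigraph with edge set $E$, left alphabet $\Sigma'$ and right alphabet $\Sigma$. An edge $e$ with left end $u$ and right end $v$ carries a map $\pi_{e,u}:\Sigma'\to\Sigma$. We let $\pi_{e,v}$ be the identity. A labeling $\sigma$ satisfies $e$ if $\pi_{e,u}(\sigma_u)=\pi_{e,v}(\sigma_v)$. The *value* is the largest fraction of edges that a labeling satisfies.

**Fact** (Moshkovitz and Raz [5]) *For $\delta=\delta(N)>0$, 3SAT on inputs of size $N$ reduces to distinguishing value 1 from value at most $\delta$. The graph has size $N^{1+o(1)}\mathrm{poly}(1/\delta)$, and the alphabets satisfy $|\Sigma|\le\mathrm{poly}(1/\delta)$ and $|\Sigma'|\le\exp(\mathrm{poly}(1/\delta))$.*

We only use $1/\delta\le(\ln\ln\ln N)^{O(1)}$, where the reduction takes polynomial time.

By the usual expander replacement, we may also assume maximum degree $\Delta\le\exp(\mathrm{poly}(1/\delta))$. In detail, let $\beta=\delta/(|\Sigma|+|\Sigma'|)$ and replace a vertex of degree $k$ by $k$ copies. Join the copies to its $k$ edges by a $\mathrm{poly}(1/\beta)$-regular bipartite expander with normalized second singular value at most $\beta$. Give each copy a duplicate of every edge joined to it. By the expander mixing lemma, a labeling of the copies gains at most $\delta$ over using the label of a random copy. Doing this on each side in turn bounds all degrees by $\mathrm{poly}(1/\beta)$. It preserves value 1 and raises the soundness to at most $3\delta$, and we rescale $\delta$.

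### 4.2 The reduction

Fix $q$ and a small rational $\varepsilon>0$. Let $f(l)=\Pr[\mathrm{Poi}(l)<q]$.

**Definition 2** A *gadget* consists of:

- a block size $M\ge2$;
- rational *levels* $0=l_0<l_1<\dots<l_\mu$, with $l_1\ge q$, $\mu\le M$ and $f(l_\mu)\le M^{-4}$;
- *stages* $(\xi_k,c_k,\tau_k)$ for $k\in[K]$, with $\xi_k,\tau_k>0$, $c_k\ge0$ and $\sum_kc_k<q$.

Put
$$g_i=l_i-l_{i-1},\quad m_i=2Mf(l_{i-1})+4\log_2M,\quad p_k=\prod_{k'\le k}\Pr[\mathrm{Poi}(\xi_{k'})\le c_{k'}],\quad z_k=\frac{Mp_k}{4K}.$$
We require, for every $k$, that
$$\Gamma_k:=\sum_{i=1}^\mu g_i\min\{1,m_i/z_k\}\le\xi_k/\tau_k.\tag{3}$$
The *delay* of the gadget is $\mathcal T=\sum_k\tau_k$.

Given a gadget and a label cover instance, set
$$A=\lceil(\mu+1)/\varepsilon\rceil,\quad J=(2A)^{|\Sigma|},\quad W=JMl_\mu,\quad U=2AW|E|,\quad \chi=\frac{(\varepsilon\min_k\tau_k)^2}{\mu K}.$$
Our parameter choices will satisfy
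$$\Delta J\le M,\qquad 8JK^3\le\varepsilon Mp_K,\qquad \delta\le\frac{\varepsilon\chi}{(2A\mathcal T)^2}.\tag{4}$$

**Groups** For each edge $e=\{u,v\}$ and each map $\omega:\Sigma\to\{u,v\}\times[A]$, create a *block* $(e,\omega)$ of $M$ groups with requirement $q$. Thus $\omega$ assigns an owner and a starting slot to each symbol, and each edge has $J$ blocks.

**Sources** A *type* $(v,\sigma,t)$ consists of a vertex on either side, a label for it, and a slot $t\in[A+\mu]$. It *serves block $(e,\omega)$ at level* $i\in[\mu]$ if
$$v\in e\quad\text{and}\quad\omega(\pi_{e,v}(\sigma))=(v,t-i).$$
A source of this type selects, in each block served, at most $m_i$ groups, where $i$ is that block's level. It returns each selected group with probability $g_i/(W\deg v)$, and filler otherwise. We include one unit-cost source for every type and every selection.

A *dose* is running time $W\deg v$ on such a source. It gives exposure $g_i$ to each group selected at level $i$. Doses may be fractional.

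Every block is served at level 1 by some type. Indeed, either the right endpoint owns a symbol or the left endpoint owns them all. Hence
$$w_j\le W\Delta/q,\qquad d\le\Delta JM,\qquad n\le(\text{number of types})\cdot2^{\Delta JM}.\tag{5}$$

### 4.3 Analysis of the reduction

**Lemma 4** *If the value is 1, then $F\le(1+\varepsilon)U$.*

*Proof* Let $\sigma$ satisfy every edge. For each vertex $v$, and for $t=1,\dots,A+\mu$ in order, run one dose of type $(v,\sigma_v,t)$. In each block served, select the unsatisfied groups, or none if there are too many. This costs $2|E|W(A+\mu)$.

The two ends of an edge project to the same symbol. So each block is served by exactly one endpoint, at levels $1,\dots,\mu$ in order. The block is completed if, for every $i$, at most $m_i$ of its groups have $T_j>l_{i-1}$, and none has $T_j>l_\mu$.

A binomial $Z$ with mean $\nu$ satisfies $\mathbb E2^Z\le e^\nu$, so $\Pr[Z>2\nu+a]\le2^{-a}$. A block therefore fails with probability at most $\mu M^{-4}+M^{-3}\le M^{-2}$. By (4) and (5), Finish has expected cost at most $|E|J\cdot M^{-2}\cdot MW\Delta\le|E|W$. The total is at most $2|E|W(A+\mu+1)\le(1+\varepsilon)U$. □

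For the other direction, fix any policy and run it in continuous time. Let $x_k=\xi_1+\dots+\xi_k$. In a given block, let $\mathcal S_k$ be the set of groups whose process $\Pi_j$ has at most $c_{k'}$ points in $(x_{k'-1},x_{k'}]$ for every $k'\le k$.

**Definition 3** A block is *typical* if both of the following hold.

1. $|\mathcal S_K|>2Kz_K$.
2. For each $2\le k\le K$, among the first $\lfloor2(k-1)z_{k-1}\rfloor$ members of $\mathcal S_{k-1}$ to reach exposure $x_{k-1}$, at most $(2k-1)z_k$ belong to $\mathcal S_k$.

Ties are broken by index. If fewer members ever reach $x_{k-1}$, we take all that do.

**Lemma 5** *Under any policy, a block is atypical with probability at most $8K^3/(Mp_K)$.*

*Proof* The size $|\mathcal S_K|$ is binomial with mean $Mp_K=4Kz_K$. By Chebyshev's inequality, condition 1 fails with probability at most $4/(Mp_K)$.

Fix $k\ge2$. When a group reaches exposure $x_{k-1}$, its membership in $\mathcal S_{k-1}$ is determined and the rest of its process is unseen. We may therefore prepare an i.i.d. list of continuations, and hand the next one to each member of $\mathcal S_{k-1}$ as it reaches $x_{k-1}$. This does not change the law of the run.

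The count in condition 2 is then bounded by a binomial with mean at most $2(k-1)z_{k-1}p_k/p_{k-1}=2(k-1)z_k$. By Chebyshev's inequality, it exceeds $(2k-1)z_k$ with probability at most $2(k-1)/z_k$. These probabilities sum to at most $K^2/z_K=4K^3/(Mp_K)$. □

**Lemma 6** *If the value is at most $\delta$, then $F\ge(1-3\varepsilon)\mathcal TU$.*

*Proof* Fix a completed run. For an edge $e=\{u,v\}$ and a symbol $\alpha$, let $y_{e,v}(\alpha)$ be the number of doses of types $(v,\sigma,t)$ with $\pi_{e,v}(\sigma)=\alpha$. Define $y_{e,u}$ in the same way, and put
$$Y_e=\sum_\alpha\big(y_{e,u}(\alpha)+y_{e,v}(\alpha)\big),\qquad\chi_e=\sum_\alpha y_{e,u}(\alpha)\,y_{e,v}(\alpha).$$
The run costs $W\sum_eY_e$. Call $e$ *cheap* if $Y_e\le2(1-\varepsilon)A\mathcal T$.

We claim that a cheap edge whose blocks are all typical has $\chi_e\ge\chi$. Suppose instead that $\chi_e<\chi$.

*Step 1: finding a poorly served block.* Let $o(\alpha)$ be the endpoint with the smaller value of $y_{e,\cdot}(\alpha)$, and let $y(\alpha)$ be that value. Call a dose at an endpoint of $e$ *relevant* if that endpoint is $o(\alpha)$, where $\alpha$ is the projection of the dose's label. There are $\sum_\alpha y(\alpha)\le Y_e/2$ relevant doses. We can therefore cut the run into $K$ consecutive windows, with at most $(1-\varepsilon)A\tau_k$ relevant doses in window $k$.

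With the run still fixed, choose $\omega(\alpha)=(o(\alpha),s_\alpha)$ for independent uniform $s_\alpha\in[A]$. Let $Z_{i,k}$ count the doses in window $k$ that serve $(e,\omega)$ at level $i$. Only relevant doses can do so, each with probability at most $1/A$. Hence $\mathbb EZ_{i,k}\le(1-\varepsilon)\tau_k$.

The variable $Z_{i,k}$ is a sum over $\alpha$ of independent terms in $[0,y(\alpha)]$. Its variance is thus at most $\sum_\alpha y(\alpha)^2\le\chi_e$, and
$$\Pr[Z_{i,k}\ge\tau_k]\le\frac{\chi_e}{(\varepsilon\tau_k)^2}<\frac1{\mu K}.$$
So some block of $e$ has $Z_{i,k}<\tau_k$ for all $i$ and $k$.

*Step 2: this block is unfinished.* In window $k$, any $z\ge z_k$ of its groups gain total exposure less than
$$\tau_k\sum_ig_i\min\{z,m_i\}\le z\tau_k\Gamma_k\le z\xi_k,$$
by (3). Thus fewer than $z_k$ groups gain exposure $\xi_k$ or more in that window.

We show by induction that at most $2kz_k$ members of $\mathcal S_k$ reach $x_k$ by the end of window $k$. The case $k=1$ follows from the previous paragraph. For $k\ge2$, the induction hypothesis and condition 2 show that at most $(2k-1)z_k$ members of $\mathcal S_k$ reached $x_{k-1}$ by the end of window $k-1$. Any other member must gain at least $\xi_k$ in window $k$, and fewer than $z_k$ do.

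By condition 1, some member of $\mathcal S_K$ never reaches $x_K$. It has at most $\sum_kc_k<q$ tuples, although the run is complete. This contradiction proves the claim.

*Step 3: decoding a labeling.* Label the vertices independently, choosing each label with probability proportional to its number of doses. Label a vertex with no doses arbitrarily. A cheap edge with $\chi_e\ge\chi$ is satisfied with probability at least $\chi/(2A\mathcal T)^2$. By (4), such edges form at most an $\varepsilon$ fraction of $E$ in every run.

By Lemma 5 and (4), the expected fraction of edges with an atypical block is at most $\varepsilon$. So the expected fraction of cheap edges is at most $2\varepsilon$. The expected cost is at least $(1-2\varepsilon)(1-\varepsilon)\mathcal TU$. □

**Corollary 1** *If (4) holds and the construction takes polynomial time, then the factor $(1-O(\varepsilon))\mathcal T$ is hard.*

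*Proof* Lemmas 4 and 6 give NP-hardness of approximating $F$. For policies, let $V=\sum_jw_jQ_j$, which is polynomially bounded by (5). Simulate an efficient policy for at most $\lceil V/\varepsilon\rceil$ queries, and charge an additional $V$ if it has not stopped.

The mean charge is at least $F\ge1$, since Finish could complete the run. By Markov's inequality, it is at most $1+\varepsilon$ times the policy's expected cost. The charge is polynomially bounded, so polynomially many simulations estimate its mean within a factor $1\pm\varepsilon$. A policy with the stated ratio would therefore put 3SAT in BPP. □

### 4.4 Large requirements

Here the stages describe the pattern of bad luck that causes the longest delay.

*Proof of Theorem 3* Let $\phi(u)=1-u+u\ln u$. For $\kappa>1$, abbreviate $r=r(s)$ and $\theta=\theta(\kappa r)$, and put $u=u(s)=e^{-\theta}$. By (1), $\phi(u)+\theta u=1-u=\theta/(\kappa r)$. Equivalently,
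$$\frac1{r\phi(u)}=\kappa\,\frac{u}{\phi(u)}+\frac\kappa\theta.\tag{6}$$

The integral $\int_0^\lambda u/\phi(u)\,ds$ is continuous in $\kappa$ and tends to 0 as $\kappa\to\infty$. Moreover $\phi(u)\le(1-u)^2\le\theta^2\le4(\kappa r-1)^2$. By Fatou's lemma, the lower limit of the integral as $\kappa\downarrow1$ is at least
$$\int_1^{r(\lambda)}\frac{e^{-\theta(t)}}{4t(t-1)}\,dt=\infty.$$
Choose $\kappa$ so that the integral equals 1. Then (6) gives
$$\int_0^\lambda\frac{ds}{r\phi(u)}=\kappa+\Psi_\kappa(\lambda)\ge\rho(\lambda).$$

We now pass to Riemann sums. Take $\lambda'<\lambda$ close to $\lambda$, then $K$ large and $\gamma>0$ small and rational. Put
$$s_k=\frac{k\lambda'}K,\qquad u_k=u(s_k),\qquad\zeta_k=\frac{\lambda'}{K\phi(u_k)},\qquad\tau_k=\frac{\zeta_k}{r(s_k)+3\gamma}.$$
These choices ensure $\sum_ku_k\zeta_k<1$ and $\mathcal T\ge\rho(\lambda)-\varepsilon$. Complete the gadget by setting
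$$\xi_k=q\zeta_k,\qquad c_k=qu_k\zeta_k,\qquad M=\lceil e^{q(\lambda+\lambda')/2}\rceil,\qquad l_i=q(1+i\gamma)\quad(1\le i\le\mu),$$
where $\mu$ is the least integer with $I(1+\mu\gamma)\ge4\lambda$.

Let $q\to\infty$. The Chernoff bound $f(qt)\le e^{-qI(t)}$ for $t\ge1$ gives $f(l_\mu)\le M^{-4}$. Cramér's theorem for the Poisson law gives $p_k=e^{-qs_k+o(q)}$, so $Mp_K=e^{\Omega(q)}$. To check (3), note that
$$\frac{m_i}{z_k}=\frac{8Kf(l_{i-1})}{p_k}+\frac{16K\log_2M}{Mp_k}.\tag{7}$$
Levels with $l_{i-1}\le q(r(s_k)+\gamma)$ contribute at most $q(r(s_k)+2\gamma)$ to $\Gamma_k$. For every other level, (7) tends to zero, because $I(r(s_k)+\gamma)>s_k$. Hence $\Gamma_k\le q(r(s_k)+3\gamma)=\xi_k/\tau_k$ for large $q$.

The numbers $\mu,K,A,\tau_k$ do not depend on $q$, so $\delta,J,\Delta$ can be fixed independently of $q$. For large $q$, (4) holds and $d\le\Delta JM\le e^{\lambda q}$. For each fixed $q$ the construction takes polynomial time. Apply Corollary 1 and rescale $\varepsilon$. □

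### 4.5 Unit requirements

*Proof of Theorem 4* Let $q=1$, so that $f(l)=e^{-l}$. Let $M\to\infty$ and $\Lambda=\ln\ln M$. Take $l_i=\lceil\Lambda\rceil(1+\varepsilon)^{i-1}$ for $i\ge1$. Let $\mu$ be least with $l_\mu\ge4\ln M$, and let $K$ be largest with $l_K\le\frac12\ln M$. Both are $(1+o(1))\Lambda/\ln(1+\varepsilon)$. Set
$$\xi_k=g_k,\qquad c_k=0,\qquad\tau_k=\varepsilon/(1+\varepsilon)^3.$$
Then $p_k=e^{-l_k}\ge M^{-1/2}$ and $\mathcal T\ge(1-o(1))\Lambda/(1+\varepsilon)^3$.

Levels $i\le k+1$ contribute at most $(1+\varepsilon)l_k$ to $\Gamma_k$. For $i\ge k+2$, write $l=l_{i-1}\ge\Lambda$. Then $g_i=\varepsilon l$ and $l-l_k\ge\varepsilon l/(1+\varepsilon)$. By (7), these levels contribute at most
$$O(\Lambda^2)\Big(\sup_{l\ge\Lambda}le^{-\varepsilon l/(1+\varepsilon)}+\frac{\ln^2M}{\sqrt M}\Big)=o(1).$$
Thus $\Gamma_k\le(1+\varepsilon)^2l_k$. Since $\xi_k\ge\varepsilon l_k/(1+\varepsilon)$, condition (3) holds.

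We have $A,\mathcal T=O(\Lambda)$ and $\chi=\Theta(\Lambda^{-2})$, so we can take $\delta=\Theta(\Lambda^{-6})$. Then $J$, $\Delta$ and $|\Sigma'|$ are at most $\exp(\mathrm{poly}(\Lambda))=M^{o(1)}$. Hence (4) holds for large $M$, and $\Delta JM\le M^2$.

For a given large constant $d$, take $M=\lfloor\sqrt d\rfloor$, so that $\Lambda=\ln\ln d-O(1)$.

For the bound in $n$, take $M=\lfloor\sqrt{\ln N}\rfloor$. By (5), the instance has size polynomial in $N$. After duplicating sources to ensure $n\ge N$, we have $\Lambda=\ln\ln\ln n-O(1)$.

In both cases, apply Corollary 1 and rescale $\varepsilon$. □

## 5 Related work

**Data Acquisition** The analyses in [1, 2] bound the cost of the heuristics by treating groups separately, and study the two-group case more closely. They give no hardness results. Harding et al. [6] also sample from biased, costly sources, but minimize estimation error under a budget.

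**Stochastic Covering and Scheduling** Goemans and Vondrák [7] studied adaptivity in stochastic set cover. Hellerstein et al. [3] proved the ratio $1+\ln Q$ for stochastic submodular cover, which applies to DT by treating each query as an item.

The closest algorithmic work is that of Crutchfield et al. [4]. They obtain a doubly logarithmic ratio for scheduling jobs on unreliable machines, and their method also gives $O(\log\log m)$ for DT. We take from them the hidden thresholds, the clairvoyant lower bound, and the idea of charging a round to the thresholds of its survivors. The proof of Lemma 2 is an exponential martingale argument of the kind used in ruin and queueing theory.

**Hardness of Covering** Set cover with sets of size $d$ has threshold $(1\pm o(1))\ln d$ [8]. Splitting the symbols of an edge between two owners follows the set cover reduction of Lund and Yannakakis [9]. That device alone gives no gap for DT, where sources can be mixed fractionally. The levels and starting slots are what make mixtures expensive. Explicit ordering constraints yield hardness for shop scheduling [10]. In our instances, the order is forced only by what the collector has not yet observed.

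## 6 Extensions

**Growing Requirements** The proof of Theorem 3 allows $q=\lfloor(\ln\ln N)/\lambda\rfloor$. Then $\Delta JM\le\ln N$, and the instance has polynomial size. So $\rho(\lambda)-\varepsilon$ is also hard when the requirements are $(1+o(1))(\ln\ln n)/\lambda$. We do not determine the exact constant in this regime when $d$ is unrestricted.

**Other Source Models** Our algorithms assume known distributions and negligible duplicates. The thresholds for the duplicate-aware and unknown-distribution variants in [2] are not addressed here.

## 7 Conclusions

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the worst-case price of efficient planning in DT tends to $\rho(\lambda)$ when requirements are at least $q\to\infty$ and sources contain at most $e^{\lambda q}$ groups. Without restrictions, it is $(1\pm o(1))\ln\ln\ln n$. These results are asymptotic, and we have not evaluated the algorithms experimentally. They show that most of the worst-case loss of single-group heuristics can be removed by choosing sources jointly for all groups, and that the remaining loss is unavoidable.
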